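\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\val}{\mathit{val}}
\newcommand{\qin}{q_{\mathrm{in}}}
\newcommand{\qfin}{q_{\mathrm{fin}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Deciding the Existence of Pure Nash Equilibria in Almost All\\
Min-Cost Reachability Games with Visible Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controllers for systems of self-interested agents are often obtained as Nash equilibria of games on graphs. In a min-cost reachability game, the agents must reach a common target, and each of them minimises a sum of weights that may be positive or negative. Pure equilibria need not exist, and we observe that their existence is undecidable, even in turn-based games with four players. We prove that it is nevertheless decidable for almost all weights, in every arena where a deviating player can be identified. This covers turn-based and action-visible concurrent arenas. Our algorithm never errs, and the equilibria it builds are exact. For every fixed number of players, it has polynomial smoothed complexity under independent unimodal noise, such as Gaussian or uniform noise. For an unbounded number of players, existence is decided in polynomial space with high probability, and it remains PSPACE-hard under inverse-polynomial noise. These results hold although all the equilibria of a perturbed game may be exponentially long. They rest on an approximation scheme, which needs no noise, for the least regret per remaining step that a play can achieve.
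\end{abstract}

\section{Introduction}

Controller synthesis is commonly phrased as the search for strategies in a game on a finite graph. When one controller faces a hostile environment, the game is zero-sum, and algorithms are available for the usual objectives. When the system consists of agents with their own interests, one looks instead for a \emph{Nash equilibrium}~\cite{Nash}: a joint behaviour that no agent gains by leaving alone. Such an equilibrium may fail to exist in pure strategies. A synthesis procedure must therefore build one when this is possible, and report that there is none otherwise.

\medskip
Brihaye, Dhar, Geeraerts, Haddad and Monmege~\cite{BDGHM} studied multi-player \emph{min-cost reachability} (MCR) games with weights of both signs, in order to model houses that buy and sell energy. They showed that even turn-based games may have no pure equilibrium. Building on the case of non-negative weights~\cite{BPS}, they also proved that a turn-based game has one when the accumulated weights are bounded from below. Outside this class, they give a characterisation of equilibrium outcomes in action-visible games, together with a heuristic. The heuristic may miss an equilibrium, and it cannot certify that there is none. The decision procedures for related concurrent models~\cite{KLST,AAB} assume non-negative weights, so that short outcomes suffice. With signed weights, a player may accept a move only because a later cycle, taken many times, will refund him. That cycle may in turn require a larger refund to someone else.

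\medskip
We first show that these chains of refunds make the existence of an equilibrium undecidable, already in turn-based games with four players and integer weights.

Our main result, Theorem~\ref{thm:main}, is that one algorithm nevertheless solves the problem for almost all weights, in every arena where the author of a deviation can be identified. It either builds an exact pure equilibrium or establishes that none exists, and it can take budgets on the costs into account. Suppose that the weights and budgets of an $N$-player game of size $n$ are normalised and drawn independently from unimodal densities bounded by $\phi\ge1$. Then, with probability at least $1-\delta$, the algorithm stops within time
\[
  (n\phi/\delta)^{O(N)}.
\]
For each fixed $N\ge4$, the problem is thus undecidable in the worst case and has polynomial smoothed complexity, in the tail-bound sense of~\cite{BV}. When $N$ is part of the input, polynomial space suffices with high probability. We match this with a PSPACE lower bound that resists noise.

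Noise does not make equilibria short. After perturbation, their outcomes may still have to be exponentially long for two players, and doubly exponentially long in general. We therefore attach to each game a number, its \emph{regret rate}, whose sign decides whether an equilibrium reaches the target, provided it is not zero. Section~\ref{sec:approx} approximates this number for arbitrary integer weights, by exploring plays on a logarithmic time scale. Section~\ref{sec:noise} shows that it is rarely close to zero, and Section~\ref{sec:synthesis} assembles the algorithm.

\medskip
The idea that imprecision can remove undecidability comes from the study of hybrid systems~\cite{Fra,AB}. Smoothed analysis is due to Spielman and Teng~\cite{ST}. It has recently been carried out for zero-sum discounted and mean-payoff games~\cite{LS24,LS26,ACL}, which are decidable in the worst case. Closer to our question, Brice, Henzinger and Thejaswini~\cite{BHT} decide an approximate version of an undecidable equilibrium problem in stopping games. They use the fact that long plays are unlikely in those games, which has no counterpart here. Our results concern pure strategies, a common target and visible deviations. The probabilistic bounds require every weight and every finite budget to be perturbed.

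\section{Theoretical background}

We use the model of~\cite{BDGHM}, with real weights. A \emph{concurrent MCR game} $G$ with players $1,\dots,N$ has a finite set $V$ of vertices, a set $F\subseteq V$ of targets, an initial vertex $v_0\notin F$, finite non-empty action sets $A_i$, and a function $\Next\colon V\times\prod_iA_i\to V$. A \emph{move} is a pair $(v,a)$ with $v\notin F$ and $a\in\prod_iA_i$. It follows the edge $(v,\Next(v,a))$, and $E$ is the set of these edges. Player $i$ has a weight function $\omega_i\colon E\to\R$, extended to paths by summation.

A play starts in $v_0$ and stops at the first target. Its cost for player $i$ is its $\omega_i$-weight if it stops, and $+\infty$ otherwise. A \emph{strategy} maps the sequence of vertices seen so far to an action; all strategies are pure. A profile of strategies is a \emph{Nash equilibrium} if no player can lower his cost by changing only his own strategy.

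We also allow \emph{budgets} $b_i\in\R\cup\{+\infty\}$. A \emph{solution} is a Nash equilibrium in which every player $i$ pays at most $b_i$. With infinite budgets, which is the default, a solution is just an equilibrium. A global quantity, such as the energy bought by a community, can be bounded by assigning it to an extra player with a single action.

The game is \emph{turn-based} if every vertex has an owner who alone chooses the next vertex. In that case we identify moves with edges. For a move $(v,a)$, let
\[
 S_i(v,a)=\{\Next(v,(a_{-i},a_i'))\mid a_i'\in A_i\},\qquad
 D_i(v,a)=S_i(v,a)\setminus\{\Next(v,a)\}.
\]
The game has \emph{visible deviations} if, for every move, the sets $D_1(v,a),\dots,D_N(v,a)$ are pairwise disjoint. Turn-based games have this property. So do the action-visible games of~\cite{BDGHM}, in which distinct action profiles lead to distinct vertices. \emph{All games below have visible deviations.}

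The \emph{size} $n$ of $G$ is $N+|V|$ plus the number of moves. Its \emph{parameters} are its weights and finite budgets. They form a vector $\xi\in\R^d$ with $d\le n^2$. The rest of the description is the \emph{arena}.

\subsection{Equilibrium outcomes and the regret rate}

For $x\in[-\infty,+\infty]^V$, let $\Phi_ix(v)=0$ if $v\in F$, and otherwise
\[
  \Phi_ix(v)=\max_a\ \min_{u\in S_i(v,a)}\bigl(\omega_i(v,u)+x(u)\bigr).
\]
The operator $\Phi_i$ is monotone and continuous. Its iterates from the constant vector $+\infty$ therefore decrease to a fixed point $\val_i$, and
\begin{equation}\label{eq:gfp}
  x\le\Phi_ix\quad\Longrightarrow\quad x\le\val_i .
\end{equation}
The vector $\val_i$ is a non-decreasing Borel function of the weights. The set of vertices where it equals $+\infty$ depends only on the arena.

These are the values of the zero-sum turn-based MCR game in which the other players announce their actions before player $i$ answers. We use the following result of~\cite{BGHM}. For integer weights of absolute value at most $W$, finite values lie in $[-nW,nW]$. Consequently, $\val_i$ is obtained by iterating $\Phi_i$ and replacing entries below $-nW$ by $-\infty$. This takes time polynomial in $n$ and $W$, and space polynomial in $n$ and $\log W$.

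The other players \emph{punish} $i$ by playing, at each vertex $v$, their part of a profile that attains the maximum in $\Phi_i\val_i(v)$. Every edge $(v,v')$ that is then taken satisfies $\val_i(v)\le\omega_i(v,v')+\val_i(v')$. So a player punished from a vertex $u$ pays at least $\val_i(u)$ from there on.

A \emph{schedule} is a sequence of moves $(v_0,a_0)\cdots(v_{L-1},a_{L-1})$ with $v_{k+1}=\Next(v_k,a_k)$ and $v_L\in F$. Its \emph{constraints} are, for every player $i$,
\begin{align}
 \omega_i(v_k\cdots v_L)&\le\omega_i(v_k,u)+\val_i(u)
   &&\text{for } k<L \text{ and } u\in D_i(v_k,a_k),\label{eq:dev}\\
 \omega_i(v_0\cdots v_L)&\le b_i.\label{eq:bud}
\end{align}
The \emph{length} of a constraint is the number of edges of the path on its left. Its \emph{excess} is its left side minus its right side. The \emph{rate} of a schedule is the largest ratio of excess to length among its constraints. The \emph{regret rate} $\mu\in[-\infty,+\infty]$ of the game is the infimum of the rates of all schedules.

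Without budgets, a schedule has rate at most $\alpha$ when it can be enforced by adding to the punishment a fine of $\alpha$ per remaining step. Measuring regret per remaining step goes back to Radner's work on finitely repeated games~\cite{Rad}.

An arena is \emph{stalling} if all budgets are infinite and there is an infinite sequence of consecutive moves $(v_k,a_k)$ from $v_0$ such that $\val_i(u)=+\infty$ for all $i$, $k$ and $u\in D_i(v_k,a_k)$. This does not depend on the weights, and it is checked in polynomial time by searching for a lasso. The next lemma is the usual characterisation of outcomes (see~\cite{BDGHM,KLST,BPS}) in our notation.

\begin{lemma}\label{lem:folk}
A game has a solution if and only if its arena is stalling or some schedule has rate at most $0$. If the arena is not stalling, the moves of every solution form such a schedule.
\end{lemma}
\begin{proof}
Let $(v_k,a_k)_k$ be the moves of a solution. Player $i$ may follow them up to $v_k$ and then go to $u\in D_i(v_k,a_k)$. The other strategies are fixed and pure. So, by induction on $j$, he can continue from $u$ at cost at most $\Phi_i^j(+\infty)(u)$. His equilibrium cost is therefore at most $\omega_i(v_0\cdots v_ku)+\val_i(u)$. If the play stops, this gives~\eqref{eq:dev}, and~\eqref{eq:bud} holds by definition. If it does not stop, all these values and all budgets are $+\infty$, so the arena is stalling.

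Conversely, let the players follow the given sequence of moves. After a unilateral deviation, the first unexpected vertex identifies the deviator, and the others punish him from then on. This profile is a solution.
\end{proof}

In an arena that is not stalling, there is thus a solution if $\mu<0$, and none if $\mu>0$.

\begin{example}[from~\cite{BDGHM}]\label{ex:trap}
Players $i$ and $j$ own the vertices $X$ and $Y$ respectively. From each of them, one may go to the other or to the target. Every edge has weight $0$ for the owner of its source and $-1$ for the other player. Then $\val_i(Y)=\val_j(X)=-1$. The last move of any schedule has a constraint of length $1$ and excess $1$, so $\mu\ge1$. The arena is not stalling, hence there is no equilibrium.
\end{example}

Constraints bear on suffixes, so it is convenient to read schedules backwards. A \emph{counter system} is a finite directed multigraph of states and transitions. It has an initial state $\qin$ without incoming transitions, and a final state $\qfin\ne\qin$ without outgoing ones. Each transition $t$ has a weight $w(t)\in\R^N$ and a guard $\theta(t)\in(\R\cup\{+\infty\})^N$. It \emph{tests} counter $i$ if $\theta_i(t)$ is finite. A \emph{run} is a path from $\qin$ to $\qfin$. A path from $\qin$ is \emph{$\alpha$-safe} if each of its non-empty prefixes $\beta$, with last transition $t$, satisfies
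\[
  w_i(\beta)\le\theta_i(t)+\alpha|\beta|\qquad\text{for all } i.
\]

The counter system \emph{of a game} is obtained as follows. Merge the targets into $\qin$. Turn each move $(v,a)$ into a transition from $\Next(v,a)$ to $v$, with the weights of its edge and the guard
\[
  \theta_i=\min_{u\in D_i(v,a)}\bigl(\omega_i(v,u)+\val_i(u)\bigr),
\]
where $\min\emptyset=+\infty$. If $v=v_0$, add a copy that leads to a new state $\qfin$ and has guard $\min(\theta_i,b_i)$. Finally, delete the transitions whose guard has an entry $-\infty$. For every real $\alpha$, the $\alpha$-safe runs are exactly the reversed schedules of rate at most $\alpha$.

\subsection{Existence cannot always be decided\ldots}

Counter systems can in turn be encoded in games, in a way that tolerates noise.

\begin{lemma}\label{lem:encode}
Let $H$ be a counter system with $N\ge2$ counters, integer weights bounded by $W\ge1$, and guard entries in $\{0,+\infty\}$. Assume that all transitions into $\qfin$ test counter $1$. One can build in polynomial time an $N$-player turn-based game $G_H$, with integer weights bounded by $W$, that has the following property. Let $0\le\kappa<1/4$, let $\alpha=(N+7)\kappa$, and let $G'$ be obtained by changing each weight of $G_H$ by at most $\kappa$. Then:
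\begin{enumerate}
\item if $H$ has a $(-\alpha)$-safe run, $G'$ has a Nash equilibrium;
\item if $G'$ has a Nash equilibrium, $H$ has an $\alpha$-safe run that is no longer than its outcome.
\end{enumerate}
\end{lemma}
\begin{proof}
The target is $\qin$, and there is a non-target sink $\bot$. For each player $i$, add a \emph{trap}: a copy $X_i,Y_i$ of Example~\ref{ex:trap}, played by $i$ and some other player. An \emph{$i$-checkpoint} is a vertex of player $i$ from which he may either continue or go to $X_i$. The latter edge has weight $1$ for him.

Every state $q\ne\qin$ becomes a vertex of player $2$, with an edge to $\bot$. For each transition $t$ from $p$ to $q$, add a path from $q$ to $p$. It first visits a new vertex $g_t$ of player $1$, which also has an edge to $\bot$. It then visits a new $i$-checkpoint for each counter $i$ tested by $t$. Its last edge has weight $w(t)$. The initial vertex is a $1$-checkpoint that continues to $\qfin$. All other weights are $0$.

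Consider $G'$. Since $\val_i(X_i)\le\kappa$, the fixed-point equations give
\[
 -1-\kappa\le\val_i(Y_i)\le-1+2\kappa
 \qquad\text{and then}\qquad
 |\val_i(X_i)+1|\le3\kappa .
\]
Leaving $X_i$ for the target costs player $i$ at least $-\kappa$. The right side of~\eqref{eq:dev} for going to $Y_i$ instead is at most $-1+3\kappa<-\kappa$. The same holds for the owner of $Y_i$. So no schedule of rate at most $0$ enters a trap. The arena is not stalling: an infinite play offers a deviation of finite value either at the initial vertex or at $X_1$.

The schedules that avoid the traps correspond to the reversed runs of $H$. We have $\val_2(g_t)=+\infty$ and $\val_i(\bot)=+\infty$, so their only constraints with a finite right side are at checkpoints. These right sides lie in $[-4\kappa,4\kappa]$. Take an $i$-checkpoint of the last transition of a prefix $\beta$ of the run; for the initial checkpoint, let $\beta$ be the whole run. At most $(N+2)|\beta|+1$ edges remain in the schedule, and their weight in $G_H$ is $w_i(\beta)$. So the excess differs from $w_i(\beta)$ by at most $\alpha|\beta|$. Both claims follow from Lemma~\ref{lem:folk}.
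\end{proof}

\begin{proposition}\label{prop:undec}
The existence of a pure Nash equilibrium is undecidable in four-player turn-based MCR games with integer weights.
\end{proposition}
\begin{proof}
We use two players per counter, as is done for energy games in~\cite{Bri}. Represent the counters $c,c'$ of a Minsky machine by $(c,-c,c',-c')$. A zero test on $c$ tests both $c\le0$ and $-c\le0$, and a decrement tests $-c\le0$ after the update. Treat $c'$ likewise. We may assume that the machine empties $c$ and tests it just before halting. The $0$-safe runs are then the halting computations, whose existence is undecidable~\cite{Min}. Apply Lemma~\ref{lem:encode} with $\kappa=0$.
\end{proof}

This reduction needs exact cancellations. Part of the difficulty survives without them.

\begin{proposition}\label{prop:hard}
When $N$ is part of the input, the existence of a pure Nash equilibrium is PSPACE-hard, even for turn-based games whose weights are integers bounded by $16N+1$ and whose answer is unaffected by changing every weight by at most $1/(2N+14)$.
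\end{proposition}
\begin{proof}
Consider a finite control that sweeps in rounds $0,1,2,\dots$ over $h$ cells holding values in $\{-1,+1\}$. In round $0$ it only writes. Afterwards it reads each cell and then overwrites it. One round can simulate one step of a space-bounded Turing machine, so acceptance is PSPACE-hard. We may assume that acceptance occurs just after writing $+1$ in cell $1$.

We use $N=2h$ counters $y_{j,\sigma}$, for $j\le h$ and $\sigma=\pm1$, the first being $y_{1,+1}$. Every transition adds $1$ to every counter. Reading $\sigma$ in cell $j$ is a transition that tests $y_{j,\sigma}$. Writing $\sigma$ is a loop, followed by a reading of $\sigma$. The loop also adds $-32h$ to $y_{j,\sigma}$ and $32h$ to $y_{j,-\sigma}$. A step of the machine is a reading (in round $0$, a transition without test) followed by a writing. After $k$ transitions,
\[
  y_{j,\sigma}=k-32h\sigma z_j,
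\]
where the integer $z_j$ changes only in the writing loops of cell $j$, by one unit at a time.

In a $\frac12$-safe run, reading $\sigma$ in cell $j$ at time $k$ forces
\begin{equation}\label{eq:read}
  \sigma z_j\ge k/(64h)>0 .
\end{equation}
So the value read is the last one written, and the run describes an accepting computation.

Conversely, given an accepting computation, write $\sigma$ in round $r$ by bringing $z_j$ to $\sigma2^r$. A step of round $r$ takes at most $4\cdot2^r$ transitions, so $k\le8h2^r$ throughout that round. Each test of the round finds $\sigma z_j\ge2^{r-1}$, hence $y_{j,\sigma}\le k-16h2^r\le-k$. The run is $(-1)$-safe. Apply Lemma~\ref{lem:encode} with $\alpha=1/2$.
\end{proof}

\begin{example}\label{ex:long}
By~\eqref{eq:read}, each change of value of a given cell multiplies the elapsed time by at least $1+1/(64h)$. Take $h=1$ and a control that flips the cell $p$ times. This gives a two-player game of size $O(p)$ with weights bounded by $33$. Each of its perturbations by at most $1/18$ has an equilibrium, and every equilibrium outcome has length at least $(65/64)^p$. A control that counts in binary on $h$ cells forces outcomes of length doubly exponential in $N$.
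\end{example}

\subsection{\ldots but it almost always can}

Let $\phi\ge1$. A distribution of the parameters is \emph{$\phi$-smooth} if the coordinates $\xi_j$ are independent, satisfy $\mathbb E|\xi_j|\le2$, and have unimodal densities bounded by $\phi$. Here unimodal means that all superlevel sets are intervals. For instance, one may scale any game so that its parameters lie in $[-1,1]$, and then add Gaussian noise of standard deviation $1/\phi$, or uniform noise in $[-1/\phi,1/\phi]$. An algorithm accesses real parameters through their binary digits: it may ask for $\lfloor2^k\xi_j\rfloor$.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm for MCR games with visible deviations that has the following properties.
\begin{enumerate}
\item If it stops, it returns a solution or correctly reports that there is none. Its answer is valid for all parameters that share the digits it has read.
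\item On every arena, it stops for Lebesgue-almost all parameters.
\item Fix an arena, a $\phi$-smooth distribution and $\delta\in(0,1)$. With probability at least $1-\delta$, it reads $O(\log(n\phi/\delta))$ digits of each parameter and stops within time $(n\phi/\delta)^{O(N)}$. With the same probability, a variant that only decides existence stops and uses space polynomial in $n$ and $\log(\phi/\delta)$.
\end{enumerate}
\end{theorem}

A solution is returned as a sequence of moves together with $N$ memoryless punishments. The sequence is a lasso, or a product of paths and powers of cycles with exponents in binary. Some compression is necessary by Example~\ref{ex:long}. By the first item, the bounds also apply when the parameters are truncated after the stated number of digits, so that they are integers up to scaling.

After scaling, the games of Proposition~\ref{prop:hard} tolerate uniform noise with $\phi=O(N^2)$. Hence the exponent of the running time cannot be made independent of $N$ unless $\mathrm{PSPACE}=\mathrm{BPP}$. The remaining sections prove Theorem~\ref{thm:main}.

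\section{Approximation}\label{sec:approx}

The existence of a $0$-safe run is undecidable. We show that it becomes decidable if one tolerates an error proportional to the elapsed time. There is no randomness in this section.

\begin{theorem}\label{thm:gap}
There is an algorithm that takes a counter system with at most $m$ states and $m$ transitions, whose weights and finite guards are integers bounded in absolute value by $M\ge1$, and behaves as follows. If there is a $0$-safe run, it accepts. If it accepts, it returns a $1$-safe run in compressed form. It runs in time $(mM)^{O(N)}$, and its verdict can be computed in space polynomial in $m$, $N$ and $\log M$.
\end{theorem}

The idea is to cut a run into blocks whose lengths double, and to shrink each block to a fixed length. Shrinking block $j$ creates an error that is a small multiple of $2^j$. These errors form a geometric series, so their total remains a small fraction of the elapsed time, whatever the number of blocks. We fix
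\[
  C=2m^2,\qquad P=512M,\qquad K=CP^2 .
\]

\subsection{Rescaling paths}

Let $\#\rho$ be the vector that counts the occurrences of each transition in a path $\rho$, and let $\|\cdot\|$ be the $\ell_1$ norm. We start with the classical decomposition of a path into a short skeleton and simple cycles (see~\cite{Rac}).

\begin{lemma}\label{lem:scale}
For every path $\rho$ and every $c>0$, there is a path $\rho'$ with the same endpoints, using only transitions of $\rho$, such that $\|\#\rho'-c\,\#\rho\|\le C(1+c)$.
\end{lemma}
\begin{proof}
Cut $\rho$ at the first visit of each state. In each of the at most $m$ segments, erase cycles until none is left. The remaining path $\hat\rho$ has length at most $m^2$ and visits all the states of $\rho$.

The vector $\#\rho-\#\hat\rho$ is a non-negative integer circulation. Repeatedly subtract from it the largest possible multiple of a simple cycle in its support. Each subtraction removes a transition from the support. So the circulation equals $\sum_jk_j\,\#\lambda_j$ for at most $m$ simple cycles $\lambda_j$. Let $\rho'$ be $\hat\rho$ with $\lfloor ck_j\rfloor$ copies of each $\lambda_j$ inserted. Then $\|\#\rho'-c\,\#\rho\|\le|1-c|m^2+m^2$.
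\end{proof}

Guards are checked along the way, so we also need to control prefixes.

\begin{lemma}\label{lem:block}
Let $j\ge1$, let $(s,s')$ be $(1,2^j)$ or $(2^j,1)$, and let $\rho$ be a path with $s|\rho|\le2^{j+1}K$. There is a path $\rho'$ with the same endpoints such that:
\begin{enumerate}
\item $\|s'\#\rho'-s\,\#\rho\|\le2^jK/(64M)$;
\item for every non-empty prefix $\beta'$ of $\rho'$, some prefix $\beta$ of $\rho$ ends with the same transition and satisfies $\|s'\#\beta'-s\,\#\beta\|\le2^jK/(64M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Cut $\rho$ into $P$ pieces, possibly empty, of length at most $|\rho|/P+1$. Multiplied by $s$, this length is at most $B=2^j(2CP+1)$. Apply Lemma~\ref{lem:scale} to each piece with $c=s/s'$, and concatenate the results. After multiplication by $s'$, each piece contributes an error of at most $C(s+s')\le2^{j+1}C$.

Suppose that $\beta'$ ends in the image of some piece. Its last transition occurs in that piece, and we let $\beta$ end at such an occurrence. The last, possibly incomplete, piece contributes at most $B$ to $s|\beta|$, and at most $B+2^{j+1}C$ to $s'|\beta'|$. In both items the error is therefore at most
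\[
  2^{j+1}CP+2B=2^j(6CP+2)\le2^j\cdot8CP=2^jK/(64M).\qedhere
\]
\end{proof}

In particular, the corresponding errors on lengths and on each counter are at most $2^jK/64$.

\subsection{Sketches}

We now run the counter system while halving all its counters from time to time. Let a run be cut into blocks $\rho_0\cdots\rho_J$. Put $x_0=0$ and $x_{j+1}=\lfloor(x_j+w(\rho_j))/2\rfloor$, componentwise. By induction,
\begin{equation}\label{eq:halve}
  2^jx_j\le\sum_{l<j}2^lw(\rho_l)\le2^j(x_j+\one),
\end{equation}
where $\one$ is the all-ones vector. We call $\rho_0\cdots\rho_J$ a \emph{sketch} if:
\begin{itemize}
\item[(S1)] every block has length at most $2K$, and every block but the last has length at least $K/2$;
\item[(S2)] $\rho_0$ is $0$-safe;
\item[(S3)] for $j\ge1$, if the last transition of a prefix $\beta$ of $\rho_j$ tests $i$, then $x_{j,i}+w_i(\beta)\le K/16$.
\end{itemize}

\begin{proposition}\label{prop:sketch}
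If there is a $0$-safe run, there is a sketch. If there is a sketch, there is a $1$-safe run.
\end{proposition}
\begin{proof}
Cut a $0$-safe run into $\pi_0\cdots\pi_J$, with $|\pi_j|=2^jK$ for $j<J$ and $|\pi_J|\le2^JK$. Let $\rho_0=\pi_0$. For $j\ge1$, obtain $\rho_j$ from $\pi_j$ by Lemma~\ref{lem:block} with $(s,s')=(1,2^j)$. Then $|\rho_j|$ is within $K/64$ of $2^{-j}|\pi_j|$, which gives (S1). Condition (S2) is clear.

For (S3), let $\beta$ be a prefix of $\rho_j$ whose last transition tests $i$, and let $\tilde\beta$ be the matching prefix of $\pi_j$. The last transition of $\tilde\beta$ also tests $i$, so by~\eqref{eq:halve},
\[
 2^j\bigl(x_{j,i}+w_i(\beta)\bigr)
 \le w_i(\pi_0\cdots\pi_{j-1}\tilde\beta)+\sum_{l=1}^j\frac{2^lK}{64}
 \le M+\frac{2^jK}{32}\le\frac{2^jK}{16}.
\]

Conversely, let $\rho_0\cdots\rho_J$ be a sketch. Let $\pi_0=\rho_0$. For $j\ge1$, obtain $\pi_j$ from $\rho_j$ by Lemma~\ref{lem:block} with $(s,s')=(2^j,1)$. Then $\pi_0\cdots\pi_J$ is a run, and the tests in $\pi_0$ succeed by (S2).

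Consider a prefix $\Gamma$ whose last transition $t$ lies in $\pi_j$, with $j\ge1$, and tests $i$. Let $\beta$ be the prefix of $\rho_j$ that matches the part of $\Gamma$ inside $\pi_j$. By~\eqref{eq:halve}, (S3) and $K\ge32(M+1)$,
\[
 w_i(\Gamma)-\theta_i(t)
 \le2^j\bigl(x_{j,i}+1+w_i(\beta)\bigr)+\frac{2^jK}{32}+M
 \le\frac{2^jK}{8}.
\]
By (S1), $|\Gamma|\ge|\pi_{j-1}|\ge2^{j-1}(K/2-K/64)\ge2^jK/8$. So the run is $1$-safe.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The algorithm accepts if and only if there is a sketch. The conditions on a block are the same for all $j\ge1$. To check a sketch transition by transition, it is thus enough to remember the current state, whether $j=0$, the length of the current prefix $\beta$ of the block, and the vector $x_j+w(\beta)$.

By (S1) and induction, the entries of $x_j$ lie in $[-2KM,2KM]$. So those of $x_j+w(\beta)$ lie in $[-4KM,4KM]$. Finding a sketch is therefore a reachability problem in a graph with at most
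\[
  2m(2K+1)(8KM+1)^N=(mM)^{O(N)}
\]
nodes. Savitch's theorem~\cite{Sav} gives the space bound.

A breadth-first search finds a sketch, if there is one, with $J\le(mM)^{O(N)}$. Each block $\pi_j$ with $j\ge1$ of the resulting run consists of $P$ skeletons and at most $mP$ powers of simple cycles. The exponents are at most $2^{j+1}K$. Written in binary, the run is computed within the stated time.
\end{proof}

\begin{corollary}\label{cor:fptas}
Let a game have integer parameters bounded by $W\ge1$, and let $1/\eps$ be a positive integer. In time $(nW/\eps)^{O(N)}$, one can decide whether $\mu$ is $+\infty$, $-\infty$ or finite, and in the last case compute it to within $\eps$.
\end{corollary}
\begin{proof}
Build the counter system of the game, and let $M=(n+1)W$. If it has no run, then $\mu=+\infty$. If it has a run without tests, then $\mu=-\infty$. Otherwise $|\mu|\le2M$. For each multiple $\alpha$ of $\eps$ in $[-2M,2M+\eps]$, apply Theorem~\ref{thm:gap} to the weights $(w-\alpha\one)/\eps$ and the guards $\theta/\eps$. The algorithm accepts if $\alpha>\mu$, and only if $\mu\le\alpha+\eps$. Return the least accepted $\alpha$.
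\end{proof}

For games with integer parameters, existence is thus decidable under the sole promise that $\mu\ne0$.

\section{Perturbation}\label{sec:noise}

\begin{theorem}\label{thm:anti}
For every arena, every $\phi$-smooth distribution and every $\eps>0$,
\[
  \Pr\bigl[\,|\mu|<\eps\,\bigr]\le28\,n^4\phi\,\eps .
\]
\end{theorem}

Note that $\mu$ is Borel, as a countable infimum of Borel functions. A union bound is not available, because there are infinitely many schedules. Nor can we simply lower all the weights, because this makes deviations cheaper too. We will instead lower only the weights on which the values do not depend. The two tools below, piecewise translations and reduced weights, are also used by Loff and Skomra~\cite{LS24,LS26} to bound condition numbers of zero-sum games.

\subsection{Translating the parameters}

\begin{lemma}\label{lem:shift}
Let $D\subseteq\R^d$ be Borel and let $\Psi\colon D\to\R^d$ be injective. Assume that, on each part of a finite Borel partition of $D$, the map $\Psi$ is a translation by a vector of $[-\eta,\eta]^d$. Then, for every $\phi$-smooth distribution, $\Pr[\Psi(D)]\ge\Pr[D]-2d\phi\eta$.
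\end{lemma}
\begin{proof}
Let $f_j$ be the density of $\xi_j$, and let $g_j(x)=\inf_{|y-x|\le\eta}f_j(y)$. For $0<c\le\phi$, the set $\{g_j\ge c\}$ is the interval $\{f_j\ge c\}$ shortened by $\eta$ at each end. Integrating over $c$ gives $\int g_j\ge1-2\phi\eta$. The products $f=\prod_jf_j$ and $g=\prod_jg_j$ thus satisfy $g\le f$ and $\int(f-g)\le2d\phi\eta$. Since $\Psi$ is injective,
\[
  \Pr[\Psi(D)]=\int_Df\circ\Psi\ge\int_Dg\ge\Pr[D]-2d\phi\eta.\qedhere
\]
\end{proof}

\subsection{Changing weights without changing values}

In this subsection we fix a player and drop his index. Let $U$ be the set of vertices of value $-\infty$. Let $\psi(v)=\val(v)$ if this value is finite, and $\psi(v)=0$ otherwise. The \emph{reduced weight} of an edge is
\[
  r(v,u)=\omega(v,u)+\psi(u)-\psi(v).
\]
An edge is \emph{tight} if both its ends have finite values and its reduced weight is $0$. It is \emph{free} if it is not tight and its source is outside $U$. We call $\omega$ \emph{regular} if:
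\begin{itemize}
\item there is no cycle of tight edges;
\item each non-target vertex of finite value has exactly one outgoing tight edge;
\item the reduced weights of the free edges are non-zero and pairwise distinct.
\end{itemize}
We call it \emph{$\gamma$-separated} if, in addition, these reduced weights are at distance at least $\gamma$ from $0$ and from each other.

Almost every $\omega$ is regular. Indeed, suppose that the weights are linearly independent over $\mathbb Q$. A tight cycle would have weight $0$, so there is none. By the fixed-point equation, every non-target vertex of finite value has an outgoing tight edge. Two of them would give distinct simple paths to $F$ of equal weight. Finally, the reduced weight of a free edge is its own weight plus an integer combination of weights of tight edges, which gives the third condition.

\begin{lemma}\label{lem:stable}
Let $\omega$ be regular, and let $\omega'$ differ from $\omega$ only on free edges. Assume that $r(e)+\omega'(e)-\omega(e)$ is non-zero and has the sign of $r(e)$ for every free edge $e$. Then $\omega$ and $\omega'$ have the same values, the same tight edges and the same free edges.
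\end{lemma}
\begin{proof}
Let $\Phi,\Phi'$ be the two operators and $x,x'$ the two value vectors. It suffices to show that $x=x'$.

We first check that $\Phi'x=x$. At a non-target vertex $v$ with $x(v)$ finite, the sign of $\omega(v,u)+x(u)-x(v)$ is unchanged for each edge, and taking signs commutes with $\max$ and $\min$. If $x(v)$ is infinite, then $\Phi'x(v)=\Phi x(v)$, since an infinite max-min does not depend on the weights. So $x\le x'$ by~\eqref{eq:gfp}. Recall also that $x$ and $x'$ equal $+\infty$ at the same vertices.

Next we show that $x'=-\infty$ on $U$. Choose a real $c$ with $x'-c\le x$ outside $U$. Let $y$ equal $x'-c$ on $U$ and $x$ elsewhere, so that $y\ge x$ and $y\ge x'-c$. Outside $U$, we have $\Phi y\ge\Phi x=y$. A vertex $v\in U$ is not a target and its outgoing weights are unchanged, so
\[
  \Phi y(v)=\Phi'y(v)\ge\Phi'(x'-c)(v)=x'(v)-c=y(v).
\]
By~\eqref{eq:gfp}, $y\le x$, which proves the claim.

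Finally, suppose that the maximum $\Delta$ of $x'-x$ over the vertices of finite value is positive, and is attained at $v$. Then $v\notin F$, and $x'\le x+\Delta$ everywhere. Let $a$ attain the maximum in $\Phi'x'(v)$. Since $\Phi'x(v)=x(v)$, some $u\in S(v,a)$ satisfies $\omega'(v,u)+x(u)\le x(v)$. Hence
\[
  x(v)+\Delta=x'(v)\le\omega'(v,u)+x'(u)\le\omega'(v,u)+x(u)+\Delta\le x(v)+\Delta.
\]
All these are equalities. So $u$ also attains $\Delta$, and $(v,u)$ is tight by the assumption on signs. Repeating this argument, we follow tight edges to a target. There $x'=x=0$, a contradiction.
\end{proof}

\subsection{Moving the regret rate away from zero}

\begin{proof}[Proof of Theorem~\ref{thm:anti}]
Let $\gamma=8n\eps$ and $\eta=6n\eps$. We call $\xi$ regular, or separated, if every $\omega_i$ is regular, or $\gamma$-separated.

We first show that most parameters are separated. Define $\Psi_1$ on regular parameters as follows. For each player and each $k$, add $k\gamma$ to the weight of his free edge with the $k$-th smallest positive reduced weight. Likewise, subtract $k\gamma$ from the weight of the one with the $k$-th largest negative reduced weight. By Lemma~\ref{lem:stable}, this preserves the values, the free edges, and the signs and order of their reduced weights. The translation applied can thus be recovered from the image, so $\Psi_1$ is injective. Its image consists of separated parameters, and Lemma~\ref{lem:shift} gives
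\begin{equation}\label{eq:sep}
  \Pr[\xi\text{ is separated}]\ge1-2d\phi n\gamma .
\end{equation}

Now let $D$ be the set of separated parameters with $\mu<\eps$. Define $\Psi_2$ on $D$ by subtracting $\eta$ from the weight of every free edge of every player, and adding $\eta$ to every finite budget. Since $\eta<\gamma$, Lemma~\ref{lem:stable} shows that $\Psi_2$ preserves values and free edges. So it is injective. We claim that $\mu\le-\eps$ on $\Psi_2(D)$.

Let $\xi\in D$, take a schedule $(v_k,a_k)_{k<L}$ of rate less than $\eps$, and fix a player $i$. The schedule avoids his set $U$. Indeed, if $v_k\in U$, then some $u\in S_i(v_k,a_k)$ lies in $U$. It cannot belong to $D_i(v_k,a_k)$, as the excess would be $+\infty$. So $v_{k+1}\in U$, and eventually $v_L\in U$, which is false. Thus every edge that leaves a vertex of the schedule is tight or free for $i$.

Constraints with right side $+\infty$ keep their excess $-\infty$. Consider any other constraint of player $i$. Let $\rho$ be its path, $\ell$ its length, $g<\eps\ell$ its excess under $\xi$, and $g'$ its excess under $\Psi_2(\xi)$. Let $f$ count the free edges of $\rho$ with multiplicity. Since tight edges form no cycle,
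\[
  \ell\le n(f+1).
\]
We distinguish three cases.
\begin{enumerate}
\item For a budget constraint, $g'=g-\eta(f+1)\le\eps\ell-6\eps\ell$.

\item For a constraint~\eqref{eq:dev} with $f\ge2$, the left side drops by $\eta f$ and the right side by at most $\eta$. So
\[
 g'\le g-\eta(f-1)\le g-\eta(f+1)/3\le\eps\ell-2\eps\ell .
\]

\item For a constraint~\eqref{eq:dev} with $f\le1$, let $e=(v_k,u)$ be the deviating edge. It is not the first edge of $\rho$, and telescoping gives $g=r(\rho)-r(e)$.

If $f=0$, the first edge of $\rho$ is the only tight edge out of $v_k$. So $e$ is free and $g=-r(e)$. If $f=1$, let $e_1$ be the free edge of $\rho$, so that $g=r(e_1)-r(e)$. Here $e_1\ne e$, since otherwise the part of $\rho$ before $e_1$ would be a cycle of tight edges.

In both situations, separation gives $|g|\ge\gamma$. As $g<\eps\ell\le2n\eps<\gamma$, we have $g\le-\gamma$. Hence $g'\le-\gamma+\eta=-2n\eps\le-\eps\ell$.
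\end{enumerate}
The schedule therefore has rate at most $-\eps$ under $\Psi_2(\xi)$, as claimed. By Lemma~\ref{lem:shift} and~\eqref{eq:sep},
\[
  \Pr[\mu\le-\eps]\ge\Pr[D]-2d\phi\eta\ge\Pr[\mu<\eps]-2d\phi(n\gamma+\eta).
\]
We conclude with $2d\phi(n\gamma+\eta)\le28n^4\phi\eps$.
\end{proof}

\section{Synthesis}\label{sec:synthesis}

We now describe the algorithm of Theorem~\ref{thm:main}. If the arena is stalling, it returns a lasso, with punishments that keep a deviator $i$ among the vertices where $\val_i=+\infty$. This is a solution for all weights.

Otherwise it proceeds in stages $k=1,2,\dots$. At stage $k$, it sets
\[
 \tau=2^{-k},\qquad \xi^-=\tau\lfloor\xi/\tau\rfloor,\qquad \xi^+=\xi^-+\tau\one .
\]
For the two games with parameters $\xi^\pm$, it computes the values $\val_i^\pm$, and the weights $w^\pm$ and guards $\theta^\pm$ of the counter systems. By monotonicity, the true system satisfies $w^-\le w\le w^+$ and $\theta^-\le\theta\le\theta^+$, before any transition is deleted. The algorithm then makes two calls to Theorem~\ref{thm:gap}. In both, all numbers are divided by $\tau$, and transitions with a guard entry $-\infty$ are deleted.
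\begin{enumerate}
\item The \emph{optimistic} call uses the weights $w^-$ and the guards $\theta^+$. If it rejects, the algorithm reports that there is no solution.
\item The \emph{pessimistic} call uses the weights $w^++\tau\one$ and the guards $\theta^-$. If it accepts, the algorithm returns the reversed run, with the punishments of the game $\xi^-$.
\end{enumerate}
If neither happens, it goes to the next stage.

\begin{lemma}\label{lem:correct}
An answer given at stage $k$ is correct for all parameters between $\xi^-$ and $\xi^+$.
\end{lemma}
\begin{proof}
Fix such parameters. A solution would give a $0$-safe run by Lemma~\ref{lem:folk}. This run is also $0$-safe for $w^-$ and $\theta^+$, so the optimistic call would accept.

A run returned by the pessimistic call is $\tau$-safe for $w^++\tau\one$ and $\theta^-$. It is thus $0$-safe for $w^+$ and $\theta^-$, and the schedule meets the budgets. Following it from one of its moves $(v,a)$ costs player $i$ at most $\omega_i^-(v,u)+\val_i^-(u)$, for each $u\in D_i(v,a)$. Deviating to $u$ and being punished costs him at least this amount under the weights $\omega_i^-$, hence also under any larger weights.
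\end{proof}

Values can jump when the weight of a cycle changes sign, so they need separate care. We call a stage \emph{$\eps$-accurate} if $\tau\le\eps/8$ and, for all $i$ and $v$, the values $\val_i^-(v)$ and $\val_i^+(v)$ are either equal, or finite and at distance at most $\eps/2$.

\begin{lemma}\label{lem:stop}
If $|\mu|\ge\eps$, the algorithm does not go beyond an $\eps$-accurate stage.
\end{lemma}
\begin{proof}
At such a stage, corresponding entries of $\theta^-$ and $\theta^+$ are equal, or finite and at distance at most $\eps/2+\tau\le5\eps/8$.

Suppose that $\mu\ge\eps$. If the optimistic call accepted, its run would give a schedule of true rate at most $2\tau+5\eps/8\le7\eps/8$. So it rejects.

Suppose that $\mu\le-\eps$. Some run is $(-7\eps/8)$-safe in the true system. Passing to the pessimistic system adds at most $2\tau$ to each weight and removes at most $5\eps/8$ from each guard. So this run is $0$-safe there, and the call accepts.
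\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that the arena is not stalling. The first item is Lemma~\ref{lem:correct}. We prove the third. Let
\[
  \eps=\frac{\delta}{84n^4\phi},\qquad W=\frac{6n^2}{\delta},\qquad B=n(W+1).
\]
By Theorem~\ref{thm:anti}, $|\mu|\ge\eps$ except with probability at most $\delta/3$. By Markov's inequality, all parameters lie in $[-W,W]$ except with probability at most $\delta/3$. When they do, all finite values $\val_i^\pm(v)$ lie in $[-B,B]$.

Let $\Lambda$ be the set of multiples of $\eps/2$ in $[-B-1,B+1]$. Consider the first stage at which
\[
  \tau\le\min\Bigl(\frac\eps8,\ \frac{\delta}{12n^4\phi|\Lambda|}\Bigr).
\]
This stage does not depend on $\xi$, and $1/\tau\le(n\phi/\delta)^{O(1)}$.

Suppose that the parameters lie in $[-W,W]$ but this stage is not $\eps$-accurate. The value $+\infty$ depends only on the arena. So there are $i$, $v$ and $c\in\Lambda$ with
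\[
  \val_i^-(v)\le c<\val_i^+(v).
\]
Let $Z\subseteq\R^d$ be the set of parameters for which $\val_i(v)\le c$. It is Borel and downward closed. As $\xi-\tau\one\le\xi^-$ and $\xi^+\le\xi+\tau\one$, the vector $\xi$ belongs to $Z+\tau\one$ but not to its subset $Z-\tau\one$. By Lemma~\ref{lem:shift}, applied to the translation by $-2\tau\one$, this has probability at most $4d\phi\tau$. Summing over $i$, $v$ and $c$ gives at most $4n^4\phi|\Lambda|\tau\le\delta/3$.

By Lemma~\ref{lem:stop}, with probability at least $1-\delta$, the parameters lie in $[-W,W]$ and the algorithm stops by this stage. It has then performed $O(\log(n\phi/\delta))$ stages, on integers bounded by $O(nW/\tau)=(n\phi/\delta)^{O(1)}$. The bounds on digits, time and space follow from Theorem~\ref{thm:gap} and from the cost of computing values.

For the second item, apply the third to the standard Gaussian distribution, which is $1$-smooth, and let $\delta$ tend to $0$. The algorithm stops with probability $1$, and this distribution has the same null sets as the Lebesgue measure.
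\end{proof}

\end{document}
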